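\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{claim}{Printed statement}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}

\title{Memory-dependent abstractions as perturbed systems:\\
a correction and short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Banse, Romao, Abate and Jungers states that the memory-$\ell$ Markov
abstraction of an observable continuous system on a compact set behaves like that
system under a Markov noise whose amplitude vanishes as $\ell$ grows. We show that
the statement is false as printed, and give elementary proofs of two corrected
versions. The first assumes that the cells of the abstraction shrink and are
disjoint, as the original proof takes for granted, and is proved in a few lines.
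The second assumes instead that observability extends to limits of pairs of states
with equal outputs. Its noise is Markov if the data come from one infinite orbit
with recurrent output, or if the laws of the states have no atoms; otherwise it may
depend on the past. Neither proof uses an invariant measure or an ergodic theorem.
\end{abstract}

\section{Introduction}

Finite abstractions allow one to verify a continuous system by analysing a finite
one, provided that a guarantee links the two. When only outputs are available, a
natural abstract state is the word formed by the last $\ell$ outputs. This idea
underlies $\ell$-complete approximations \cite{SR14} and their data-driven versions
\cite{CPM22}. Banse, Romao, Abate and Jungers \cite{BRAJ} weight the transitions
between words by their observed frequencies, and obtain a Markov chain
$\Sigma_\ell$. Their main result (Theorem~1 of the arXiv version, to which we refer
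throughout) asserts that, for an observable continuous map of a compact set,
$\Sigma_\ell$ behaves like the concrete system under a vanishing noise. The noise is
\emph{Markov}, in that its law depends only on the current state and the time. The
proof takes an invariant measure, identifies the frequencies by Birkhoff's theorem,
and at each step couples the law of the state with that measure, cell by cell. Later
work studies adaptive memory \cite{CK24} and stochastic systems \cite{TO25}. We know
of no other proof of the theorem, and of no earlier correction.

To see why less is needed, picture a long recorded trajectory. Let the chain choose
the next output $a$, given the last $\ell$ outputs $u$. Find a place in the record
where $u$ was followed by $a$, and move the state there. The system then emits $a$,
and the move is small if $u$ locates the state well. The values of the transition
probabilities play no role.

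The printed statement, however, cannot be proved: Example~\ref{ex:tent} satisfies
all its hypotheses and violates its conclusion. The faulty step is the assertion
that observability makes the cells shrink. We therefore prove the following, for
continuous maps of compact sets.
\begin{itemize}
\item Theorem~\ref{thm:cells} obtains the conclusion when the cells shrink and are
disjoint, the two properties on which the original proof relies. Disjointness is not
needed if the initial state is a single point with an infinite or periodic orbit. It
cannot be dropped in general (Example~\ref{ex:sturm}).
\item Theorem~\ref{thm:main} does not require shrinking cells. It starts from the
observability of \cite{BRAJ} with one closure added, which changes nothing when the
output map is continuous. The noise is Markov for one infinite orbit with recurrent
output, and for states whose laws have no atoms. In other cases it may depend on the
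past.
\end{itemize}

Several ingredients are borrowed. The cells, and the idea of perturbing within a
cell, come from \cite{BRAJ}. Jumping inside a record to simulate a Markov
approximation is Shannon's method for generating text \cite{Sha48}. Paths in a graph
of cells are known to encode pseudo-trajectories \cite[Theorem~1]{Osi20}, and Markov
models of maps are commonly viewed as small random perturbations \cite{Fro01}. In
Theorem~\ref{thm:main}, the first step is the usual compactness argument for
expansive maps, and the last uses the conditioning device of Derman and Strauch
\cite{DS66}. We prove what we need of these ideas.

Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:results} contains the
two proofs, Section~\ref{sec:examples} gives the counterexamples, and
Section~\ref{sec:conclusion} concludes.

\section{Definitions and methodology}\label{sec:setting}

\subsection{Definitions}

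Throughout, $X\subset\mathbb{R}^n$ is compact, $F:X\to X$ is continuous, $H$ is a
Borel map from $X$ to a finite alphabet $\A$, and $\nu$ is a Borel probability
measure on $X$. The concrete system $\Sigma$ is
\[
x_{k+1}=F(x_k),\qquad y_k=H(x_k),\qquad x_0\sim\nu .
\]
In \cite{BRAJ}, the definition of a deterministic system asks that $\nu$ be a Dirac
mass, while the proof allows a general $\nu$. We treat both readings.

Write $\pi_\ell(x)=H(x)H(F(x))\dots H(F^{\ell-1}(x))$ for the first $\ell$ outputs
from $x$. For $u\in\A^\ell$, let
\[
C_u=\{x\in X:\pi_\ell(x)=u\},\qquad [u]=F^{\ell-1}(C_u),\qquad
D_\ell=\max_{u\in\A^\ell}\operatorname{diam}\,[u],
\]
with $\operatorname{diam}\emptyset=0$. The set $[u]$ is the \emph{cell} of $u$: it
contains the states that the system can occupy when its last $\ell$ outputs are $u$.
Finally, let $E_m=\{(x,x')\in X^2:\pi_m(x)=\pi_m(x')\}$.

\begin{definition}[Observability, \cite{BRAJ}]\label{def:obs}
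The system is \emph{observable} if $\|F^k(x)-F^k(x')\|\to0$ for every
$(x,x')\in\bigcap_m E_m$.
\end{definition}

\subsection{Memory-based Markov chains}

Call a word \emph{observed} if, with positive probability, it appears somewhere in
the output of $\Sigma$. The model $\Sigma_\ell$ generates a random sequence
$Y=Y_0Y_1\dots$ as follows. It draws an initial word of length $\ell$. Then, whenever
the last $\ell$ letters are $u$, it appends the letter $a$ with probability
$P_\ell(a\mid u)$, the relative frequency with which $a$ follows $u$ in the sampled
trajectories. We use only two consequences of the exact sampling assumed in
\cite{BRAJ}:
\begin{itemize}
\item[(M1)] the word $Y_0\dots Y_{\ell-1}$ has the law of $\pi_\ell(x_0)$, where
$x_0\sim\nu$;
\item[(M2)] $P_\ell(a\mid u)>0$ only if $ua$ is observed.
\end{itemize}
In particular, almost surely every subword of $Y$ of length $\ell$ is observed. The
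labelling in \cite{BRAJ} reads the last letter of each state, and so omits
$Y_0\dots Y_{\ell-2}$. We keep these letters, so that the model and the system share
the same clock.

\subsection{Perturbed systems}

\begin{definition}[Realisation]
An \emph{$\epsilon$-realisation} of $\Sigma_\ell$ is a random process
\[
x_{k+1}=F(x_k+w_k),\qquad y_k=H(x_k),\qquad x_0\sim\nu,
\]
such that $x_k+w_k\in X$ and $\|w_k\|<\epsilon$ almost surely for all $k$, and
$(y_k)_{k\ge0}$ has the law of $Y$. It is \emph{Markov} if, given the past of the
process, $w_k$ has a law $W(x_k,k)$ that depends only on $x_k$ and $k$.
\end{definition}

Equality of the output laws gives equality of the behaviours, that is, of the sets
of words of positive probability, at every horizon. Theorem~1 of \cite{BRAJ} reads as
follows.

\begin{claim}
If $\Sigma$ is observable, then there are numbers $\epsilon(\ell)>0$ tending to zero
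such that each $\Sigma_\ell$ has a Markov $\epsilon(\ell)$-realisation.
\end{claim}

\section{Technical Results}\label{sec:results}

The proof in \cite{BRAJ} asserts that $D_\ell\to0$, and treats the cells as disjoint.
Granting these two points, the following theorem replaces the whole argument: take
$\epsilon(\ell)=D_\ell+1/\ell$.

\begin{theorem}\label{thm:cells}
For every $\ell\geq1$ and every $\epsilon>D_\ell$, the model $\Sigma_\ell$ has an
$\epsilon$-realisation. It can be taken Markov if the cells $[u]$, $u\in\A^\ell$, are
pairwise disjoint, or if $\nu$ is the Dirac mass at a point whose orbit is infinite
or periodic.
\end{theorem}

\begin{proof}
For each observed word $ua$, with $u=u_0\dots u_{\ell-1}$ and $a\in\A$, choose
$z\in C_{ua}$ and put $p_{ua}=F^{\ell-1}(z)$. Then
\begin{equation}\label{eq:edge}
p_{ua}\in[u],\qquad F(p_{ua})\in[u_1\dots u_{\ell-1}a],\qquad H(F(p_{ua}))=a .
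\end{equation}
Let $w_k=0$ for $k<\ell-1$. By (M1) the first $\ell$ outputs have the right law, and
$x_{\ell-1}$ lies in their cell. At a time $k\ge\ell-1$, suppose that $x_k\in[u]$,
where $u$ is the word of the last $\ell$ outputs. Draw $a$ from $P_\ell(\cdot\mid u)$
and set
\[
w_k=p_{ua}-x_k ,
\]
which is defined by (M2). By \eqref{eq:edge}, $\|w_k\|\le D_\ell$, the next output is
$a$, and $x_{k+1}$ again lies in the cell of the last $\ell$ outputs. By induction,
this is an $\epsilon$-realisation.

The noise is Markov as soon as $x_k$ determines $u$. This is so if the cells are
disjoint.\footnote{The resulting kernel can be taken Borel: the cells are analytic
sets, and disjoint analytic sets are separated by Borel sets
\cite[Theorem~14.7]{Kec95}.} In the Dirac case, choose every $z$ on the sampled orbit
$O$. Then $x_k\in F^{\ell-1}(C_u\cap O)$, and these sets are disjoint because $F$ is
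injective on $O$.
\end{proof}

\begin{remark}\label{rem:finite}
If $\nu$ is carried by a finite set $O$ with $F(O)\subset O$, no noise is needed for
large $\ell$. Indeed, the partitions of $O$ defined by the maps $\pi_\ell$ eventually
stabilise. From then on each observed word of length $\ell$ has a single observed
extension, so $Y$ has the law of the true output. This covers, for large $\ell$, the
Dirac masses left out of Theorem~\ref{thm:cells}.
\end{remark}

We now derive the conclusion from an observability hypothesis, without assuming that
the cells shrink. Compactness does not apply directly to Definition~\ref{def:obs},
because the sets $E_m$ need not be closed. We therefore close them.

\begin{definition}[Robust observability]
The system is \emph{robustly observable} if $\|F^k(x)-F^k(x')\|\to0$ for every
$(x,x')\in\bigcap_m\overline{E_m}$.
\end{definition}

For continuous $H$ this is the same as observability. For any $H$,
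\[
D_\ell\to0\quad\Longrightarrow\quad\text{robustly observable}
\quad\Longrightarrow\quad\text{observable},
\]
since $\|F^{\ell-1}(x)-F^{\ell-1}(x')\|\le D_\ell$ on $E_\ell$, and hence on its
closure. Example~\ref{ex:tent} shows that neither implication can be reversed.

\begin{theorem}\label{thm:main}
If $\Sigma$ is robustly observable, then there are numbers $\epsilon(\ell)>0$ tending
to zero such that each $\Sigma_\ell$ has an $\epsilon(\ell)$-realisation. It can be
taken Markov in each of the following cases:
\begin{itemize}
\item[(a)] $\nu$ is the Dirac mass at a point $\xi$ with an infinite orbit, and every
word in the output from $\xi$ occurs there infinitely often;
\item[(b)] for every $k\ge0$, the law of $F^k(x_0)$, where $x_0\sim\nu$, has no atoms.
\end{itemize}
\end{theorem}

\begin{proof}
We cover $Y$ by overlapping arcs of true trajectories, and pass from one arc to the
next at a moment when they are close.

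\emph{Step 1: arcs with equal outputs come close.} Let
\[
\delta_m=\sup_{(x,x')\in E_m}\ \min_{0\le i<m}\|F^i(x)-F^i(x')\| .
\]
For $c>0$, the pairs in $\overline{E_m}$ with $\|F^i(x)-F^i(x')\|\ge c$ for all $i<m$
form a compact set. These sets decrease with $m$, and their intersection is empty by
robust observability. They are thus empty for large $m$, and so $\delta_m\to0$.

For $\ell=1$ the cells are disjoint and Theorem~\ref{thm:cells} applies. Fix
$\ell\ge2$, and put $m=\lfloor\ell/2\rfloor$ and $\epsilon=\epsilon(\ell)=\delta_m+1/\ell$.

\emph{Step 2: joining the arcs.} Partition $X$ into finitely many Borel pieces of
diameter less than $\epsilon$, on each of which $\pi_\ell$ is constant. For each piece
$Q$ with $\nu(Q)>0$, choose $z_Q\in Q$. For each $j\ge1$ and each word $v$ of length
$jm+\ell$ whose last $\ell$ letters form an observed word $u$, choose $z_v\in C_u$.

Draw $x_0\sim\nu$, and let the model extend $\pi_\ell(x_0)$ to $Y$. Put $z_0=z_Q$,
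where $Q\ni x_0$. For $j\ge1$, put $z_j=z_v$, where $v=Y_0\dots Y_{jm+\ell-1}$. Since
$2m\le\ell$, the arcs
\[
\gamma_j(k)=F^{k-jm}(z_j),\qquad jm\le k<(j+2)m,
\]
satisfy $H(\gamma_j(k))=Y_k$. For $j\geq 1$, the arcs $\gamma_{j-1}$ and $\gamma_j$
thus have the same outputs at the $m$ times $jm\le k<(j+1)m$. By the definition of
$\delta_m$, at one of these times their distance is less than $\epsilon$. Let $k_j$ be
the first such time, and let $k_0=0$. For $j\ge0$, define
\[
x_k=\gamma_j(k)\quad\text{for }k_j<k\le k_{j+1},\qquad
w_{k_j}=\gamma_j(k_j)-x_{k_j},
\]
and let $w_k=0$ at all other times. Then $x_{k+1}=F(x_k+w_k)$, $\|w_k\|<\epsilon$ and
$H(x_k)=Y_k$ for all $k$. This is an $\epsilon$-realisation.

\emph{Step 3: making the noise Markov.} Assume (a) or (b). We choose the countably
many points $z_Q$ and $z_v$ one at a time, so that their segments
$\{z,F(z),\dots,F^{\ell-1}(z)\}$ are pairwise disjoint. If the segment of $z$ meets
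the finite union $S$ of the earlier segments, then $F^{\ell-1}(z)$ lies in the finite
set $\bigcup_{i<\ell}F^i(S)$. It therefore suffices that the sets $F^{\ell-1}(Q)$ and
$[u]$ concerned be infinite. In case (b) they are, since each is visited with
positive probability. In case (a), the cell of an observed word contains infinitely
many points of the orbit of $\xi$, and there is only one point $z_Q$, which we choose
first.

For $k\ge1$, the state $x_k$ now determines the label, $Q$ or $v$, of its arc
$\gamma_j$. This label determines $Y_0\dots Y_{jm+\ell-1}$, and $k<jm+\ell$. Hence the
word $y_0\dots y_k$ is a function of $x_k$, as it also is for $k=0$. Let $W(x,k)$ be
the conditional law of $w_k$ given $x_k=x$. (For $k=0$ it is the Dirac mass at
$z_Q-x$, and for $k\ge1$ the state takes finitely many values.) Then $W(x_k,k)$ is
also the conditional law of $w_k$ given $(y_0,\dots,y_k,x_k)$. The system driven by
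the Markov noise $W$ has this property too. By induction on $k$, the vector
$(y_0,\dots,y_k,x_k,w_k)$ has the same law in both processes. That system is
therefore a Markov $\epsilon$-realisation.
\end{proof}

\begin{remark}
Cases (a) and (b) contain the non-periodic settings in which Birkhoff's theorem is
normally applied. If $\mu$ is an ergodic invariant probability measure without atoms,
then (a) holds for $\mu$-almost every $\xi$, by Poincar\'e recurrence, and (b) holds
for every $\nu\ll\mu$. If $\mu$ has an atom, it is carried by a periodic orbit, and
Remark~\ref{rem:finite} applies.
\end{remark}

\section{Examples}\label{sec:examples}

In both examples, frequencies are taken in the limit of long trajectories, as in the
proof in \cite{BRAJ}. The first refutes the printed statement. It does so even if the
noise may depend on the past, and even if one compares only the sets of finite words
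of positive probability.

\begin{example}[Tent map]\label{ex:tent}
Let $X=[0,8]$ and $F(x)=\min(2x,16-2x)$. Let $H(x)=\lceil x\rceil$, except that
$H(x)=1$ on $(5,6]$. The output $1$ is thus shared by $(0,1]$ and $(5,6]$. The
normalised Lebesgue measure $\lambda$ is invariant and ergodic. Let $\nu$ be either
$\lambda$ or the Dirac mass at a $\lambda$-typical point. In both cases
$P_\ell(a\mid u)=\lambda(C_{ua})/\lambda(C_u)$.

\emph{The system is observable.} A trajectory from $(0,1]$ emits a run of $1$'s
followed by a $2$. Since $F((5,6])=[4,6)$, a run of $1$'s from $(5,6]$ can only be
followed by a $4$ or a $5$. Two trajectories with the same outputs therefore satisfy
$\lceil x_k\rceil=\lceil x'_k\rceil$ for all $k$. Their distance then doubles at every
step, so it is zero.

\emph{The model emits $8\,1^\ell\,5$}, where $1^\ell$ is a run of $\ell$ ones. The
word $8\,1^\ell$ is produced by every point of $(8-2^{-\ell},8)$. The word $1^\ell\,5$
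is produced by every point of the interval $g^\ell((4,5))$, where $g(x)=8-x/2$,
because $F\circ g$ is the identity and $g((4,6))=(5,6)$. With positive probability,
and at arbitrarily late times, the model therefore follows a true output up to an
occurrence of $8\,1^\ell$ and then appends $5$.

\emph{No noise with $|w_k|\le1$ produces this word.} If $x_k\in(0,1]\cup(7,8]$, then
$x_k+w_k\le2$ or $x_k+w_k>6$, so $x_{k+1}\le4$. The next output is thus not $5$, and
if it is $1$ then $x_{k+1}\in(0,1]$. Starting from an output $8$, induction shows that
no run of $1$'s can be followed by a $5$.

Hence, for every $\ell$, the model $\Sigma_\ell$ has no $\epsilon$-realisation with
$\epsilon\le1$. Robust observability fails here: the fixed points $0$ and $16/3$ have
different outputs, but the pair lies in every $\overline{E_m}$.

If instead $H$ only distinguishes $[0,4]$ from $(4,8]$, then $|x-x'|\le 8\cdot2^{-m}$
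on $E_m$. The system is then robustly observable and Theorem~\ref{thm:main} applies,
although $[0,4]$ is a cell for every $\ell$.
\end{example}

The second example shows that, for a general $\nu$, shrinking cells alone do not give
Markov noise.

\begin{example}[Sturmian system]\label{ex:sturm}
Embed the circle $\mathbb{R}/\mathbb{Z}$ in the plane. For an irrational
$\theta\in(0,1)$, let $F(x)=x+\theta$, with $H=0$ on $[0,\theta)$ and $H=1$ elsewhere.
It is classical that the non-empty sets $C_u$, $u\in\A^\ell$, are the $\ell+1$ arcs cut
out by $\theta,0,-\theta,\dots,-(\ell-1)\theta$, and that their lengths are the
frequencies of the words along every orbit \cite[Chapter~6]{Fog02}. The cells are thus
disjoint and shrink, and Theorem~\ref{thm:cells} gives the printed conclusion for
every $\nu$.

Now add two isolated points $q_0,q_1$ with $H(q_i)=i$ and $F(q_i)=2\theta$, and let
$\nu$ be uniform on them. The words $\pi_\ell(q_0)$ and $\pi_\ell(q_1)$ are those of
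the two arcs adjacent to $\theta$, so $D_\ell\to0$ still holds. As these arcs shrink,
the next cut $-\ell\theta$ falls inside one of them for infinitely many $\ell$. For
such $\ell$, one of the two words has two extensions and the other has only one, so
$Y_\ell$ is not independent of $Y_0$. But a sufficiently small noise cannot move an
isolated point within $X$, which forces $x_1=2\theta$. If the noise is Markov, $y_\ell$
is then independent of $y_0$. So there are no Markov realisations with
$\epsilon(\ell)\to0$.
\end{example}

\section{Conclusions}\label{sec:conclusion}

Realising a memory-$\ell$ abstraction by a perturbed system requires no ergodic
theory. When the cells shrink and are disjoint, one point for each transition is
enough. Observability as defined in \cite{BRAJ} does not guarantee a vanishing noise,
but its closed version does, with Markov noise under the conditions of
Theorem~\ref{thm:main}. We leave open whether, under robust observability alone, the
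noise can be taken Markov for a single infinite orbit whose output is not recurrent.

\end{document}
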